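# Central limit theorem for square error of box spline density estimators with data-driven bandwidth

Claude

*Autonomous unpublished manuscript*

**Abstract.** We extend Dziedziul's central limit theorem for the integrated square error of box spline density estimators on $\mathbb R^d$ to a functional limit theorem in the bandwidth, for densities in $W_\infty^2$ with a moment of some positive order. We find exactly how much freedom a random bandwidth may have if the normal limit is to be preserved; under oversmoothing this requires Hölder second derivatives. For smoother densities we obtain the limit of the error when cross-validation chooses among bandwidths of optimal order. For estimators built from a single box spline, the central limit theorem survives cross-validation if and only if $d\ge5$.

*Mathematics Subject Classification*: 62G07, 60F17, 41A15.
*Key words and phrases*: box spline, integrated square error, functional central limit theorem, cross-validation.

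## 1. Introduction

Let $f_{h,n}$ be a box spline estimator of a density $f$ on $\mathbb R^d$, and put
$$I_n(h)=\int(f_{h,n}-f)^2,\qquad c_n(h)=EI_n(h),\qquad J_n(h)=I_n(h)-c_n(h).$$
Dziedziul [6, Theorem 2.1] showed that $J_n(h)$ is asymptotically normal for deterministic $h\to0$ with $nh^d\to\infty$. He assumed that $f\in W_2^2\cap W_\infty^2$ and that the estimator is continuous. The result has the same form as Hall's theorem [9] for kernel estimators.

In applications the bandwidth depends on the sample, and then the analogy with kernel estimators breaks down. A relative change of order $h$ in the bandwidth moves the spline grid by a whole cell, and this renews a fixed part of the error. Our aims are:

(i) to describe this effect by a functional limit theorem, whose value at one point is the theorem of [6] and which also covers the histogram;

(ii) to find a necessary and sufficient condition for the normal limit to hold for all random bandwidths in a given window;

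(iii) to find the limit at the cross-validation bandwidth, for smooth $f$ and bandwidths of optimal order. Here $d=4$ turns out to be a critical dimension.

For kernel estimators with a data-dependent bandwidth, a central limit theorem is due to Tenreiro [19]. Hall and Marron [10] showed that, for smooth univariate kernel estimators, the cross-validation bandwidth of Rudemo [15] and Bowman [4] has relative error of order $n^{-1/10}$. They also showed that it changes the square error only by $O_P(1/n)$, too little to affect Hall's theorem.

For histograms, Stone [18] proved first order optimality of cross-validation, and the roughness of the criterion is familiar from computations [16, 17]. Other refinements of the central limit theorem, such as laws of the iterated logarithm [8, 13] and a rate of convergence [13], concern deterministic bandwidths. We know of no earlier limit law for the square error of a spline estimator at the cross-validation bandwidth.

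EXAMPLE 1.1. Consider the histogram on $\mathbb R$. Let $f\in W_1^4$ have a moment of some positive order, and put $h_0=(6/(n\int f'^2))^{1/3}$. Then $nh_0^{1/2}J_n(h_0)$ has a centred normal limit. Now let $\hat h$ be chosen by cross-validation in $[h_0/2,2h_0]$, and let $c_n^*$ be the minimum of $c_n$ on that interval. Theorem 2.3 gives
$$\frac{nh_0^{1/2}(I_n(\hat h)-c_n^*)}{\sqrt{\log n}}\to\frac{\int f^2}{\big(3\int f^2+9\int f'^2f\big/\int f'^2\big)^{1/2}}\quad\text{in probability}.$$

Section 2 contains the statements. Section 3 collects the deterministic facts about box spline operators. The theorems are proved in Section 4.

## 2. Central theorems

A finite family $V$ in $\mathbb Z^d\setminus\{0\}$ is *admissible* if it spans $\mathbb R^d$. The box spline $B(\cdot\mid V)$ is the density of $\sum_{v\in V}u_vv$, where the $u_v$ are independent and uniform on $[0,1]$. It is symmetric about $z_V=\frac12\sum_{v\in V}v$. Let $\varrho_V$ be the largest $r$ such that $V$ still spans after any $r$ vectors are removed.

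We use the following facts from [3]. A box spline is bounded, has compact support, and is polynomial on the cells cut out by finitely many hyperplanes with integer normals. On these hyperplanes we define it as the limit along a fixed direction transversal to all of them. Then, for every $x$,
$$\sum_{\alpha\in\mathbb Z^d}B(x-\alpha\mid V)=1,\qquad\sum_{\alpha\in\mathbb Z^d}(\alpha+z_V)B(x-\alpha\mid V)=x\quad\text{if }\varrho_V\ge1.\tag{1}$$

Fix admissible $V_1,V_2$. Put $U_j=V_j\cup(-V_j)$ and
$$B_1=B(\cdot\mid V_1),\qquad B_2=B(\cdot-z_{V_1}+z_{V_2}\mid V_2),\qquad m=\min(\varrho_{V_1}+1,2).$$
Let $X,X_1,\dots,X_n$ be independent with density $f$. The estimator of [6] with bandwidth $b$ is
$$f_{b,n}(x)=\frac1n\sum_{i=1}^nQ_b(X_i,x),\qquad Q_b(y,x)=b^{-d}\sum_{\alpha\in\mathbb Z^d}B_2(y/b-\alpha)B_1(x/b-\alpha).$$

The Sobolev spaces are denoted by $W_p^k$. As in [6], $W_\infty^2$ is the closure of the test functions in the $C^2$ norm, and $D_v$ is the derivative along $v$. Our moment condition is
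$$E|X|^{\epsilon_0}<\infty\quad\text{for some }\epsilon_0\in(0,1].\tag{2}$$
Define
$$Kf=\frac12\sum_{\alpha\in\mathbb Z^d}B(\alpha\mid U_1)D_\alpha^2f+\frac1{24}\sum_{v\in V_2}D_v^2f-\frac1{24}\sum_{v\in V_1}D_v^2f,\qquad\sigma_1^2=\operatorname{Var}Kf(X).$$
If $\varrho_{V_1}\ge1$, then $K$ is the operator of [6]; see (9).

Write $e(x)=\exp(2\pi ix)$ and $\hat f(\xi)=\int f(x)e(-\xi\cdot x)\,dx$. For $j=1,2$ and $k\in\mathbb Z^d$ let
$$\varphi_j(\xi)=\prod_{v\in V_j}\frac{\sin\pi v\cdot\xi}{\pi v\cdot\xi},\qquad A_j(\xi)=\sum_l\varphi_j(\xi+l)^2=\sum_\alpha B(\alpha\mid U_j)e(\alpha\cdot\xi),$$
$$w_k(\xi)=A_1(\xi)\varphi_2(\xi)\varphi_2(\xi-k),\qquad F_k(t)=2\int f^2(x)\cos(2\pi t\,k\cdot x)\,dx.$$
Let $G$ be a centred stationary Gaussian process on $\mathbb R$ with
$$EG(s)G(t)=\sum_k\|w_k\|_2^2F_k(t-s),\tag{3}$$
and let $Z$ be an independent standard normal variable. The variance of $G(0)$ is $2\int f^2\int_{[0,1]^d}A_1^2A_2^2$, which is the constant $2\sigma_3^2$ of [6]. Its oscillating part is
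$$\sigma_*^2=2\|f\|_2^2\sum_{k\ne0}\|w_k\|_2^2.$$
Each $w_k$ is a nonzero analytic function, so $\sigma_*>0$.

For a deterministic sequence $h=h(n)$ with $nh^{d+4}\to\lambda\in[0,\infty]$, define $h_t$ and $d(n)$ by
$$\frac1{h_t}=\frac1h+t,\qquad d(n)=\begin{cases}nh^{d/2}&\text{if }\lambda<\infty,\\ n^{1/2}h^{-2}&\text{if }\lambda=\infty.\end{cases}$$

THEOREM 2.1. *Let $V_1,V_2$ be admissible and let $f\in W_\infty^2$ satisfy (2). Assume that $h\to0$, $nh^d\to\infty$ and $nh^{d+4}\to\lambda\in[0,\infty]$.*

(a) *For every $T>0$, weakly in $\ell^\infty[-T,T]$,*
$$d(n)J_n(h_t)\to G_\lambda(t):=\begin{cases}2\sqrt\lambda\,\sigma_1Z+G(t)&\text{if }\lambda<\infty,\\ 2\sigma_1Z&\text{if }\lambda=\infty,\end{cases}$$
*and the limit has continuous paths. The finite-dimensional distributions converge even without (2).*

(b) *If $\lambda<\infty$, $r_n\to0$ and $r_n/h\to\infty$, then for either sign*
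$$\sup_{|b/h-1|\le r_n}\frac{\pm d(n)J_n(b)}{\sqrt{2\log(r_n/h)}}\to\sigma_*\quad\text{in probability}.$$

At $t=0$, part (a) gives Theorem 2.1 of [6] without the hypotheses $\varrho_{V_1}\ge1$ and $f\in W_2^2$. For $0<\lambda<\infty$ the two normalizations differ asymptotically by a constant factor.

A *random bandwidth* is any positive measurable function of the sample.

THEOREM 2.2. *Keep the assumptions of Theorem 2.1. If $\lambda=\infty$, assume also that the second derivatives of $f$ satisfy a uniform Hölder condition. Let $0<r_n\to0$. The following are equivalent:*

(i) *$d(n)J_n(\hat h)\to G_\lambda(0)$ in distribution for every sequence of random bandwidths with $P(|\hat h/h-1|\le r_n)\to1$;*

(ii) $\log(1+r_n/h)=o(1+nh^{d+4})$.

We turn to cross-validation, and assume that $f\in W_1^{d+3}$. By Lemma 3.2,
$$c_n(b)\sim\frac{C_0}{nb^d}+C_1b^{2m}\quad(b\to0),\qquad C_0=\sum_\alpha B(\alpha\mid U_1)B(\alpha\mid U_2),\quad C_1>0.$$
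Put $\mu=dC_0/(2mC_1)$ and $\bar h=(\mu/n)^{1/(d+2m)}$. Then $\lambda=\lim n\bar h^{d+4}$ equals $\mu$ if $m=2$ and $0$ if $m=1$.

Fix $0<b_1<1<b_2$ and let $\mathcal H_n=[b_1\bar h,b_2\bar h]$. Let $h^*$ minimize the continuous function $c_n$ on $\mathcal H_n$, and put $c_n^*=c_n(h^*)$. The cross-validation criterion is
$$CV(b)=\int f_{b,n}^2-\frac2{n(n-1)}\sum_{i\ne j}Q_b(X_i,X_j).$$
It may be discontinuous, so we let $\hat h\in\mathcal H_n$ be any random bandwidth with $CV(\hat h)\le\inf_{\mathcal H_n}CV+1/n$.

To describe the limit we need a second process. Put
$$\tilde w_k(\xi)=w_k(\xi)-\varphi_1(\xi)\varphi_2(\xi-k)-\varphi_2(\xi)\varphi_1(\xi-k).$$
For $|\beta|=m$, let $\psi_\beta(y)$ be the periodic function $\frac1{\beta!}\int Q_1(y',y)(y'-y)^\beta dy'$ minus its mean over $[0,1]^d$. Let
$$\Psi(y,x)=\sum_{|\beta|=m}\psi_\beta(y)D^\beta f(x),$$
and let $\Psi_k(x)$ be its Fourier coefficients in $y$. The pair $(G,\tilde G)$ is centred Gaussian and independent of $Z$, with
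$$\begin{aligned}EG(s)\tilde G(t)&=\sum_k(w_k,\tilde w_k)F_k(t-s),\\ E\tilde G(s)\tilde G(t)&=\sum_k\|\tilde w_k\|_2^2F_k(t-s)+4\mu\sum_{k\ne0}\int|\Psi_k(x)|^2\cos(2\pi(t-s)k\cdot x)f(x)\,dx.\end{aligned}\tag{4}$$
Finally, let
$$\kappa=-2\|f\|_2^2\sum_{k\ne0}(w_k,\tilde w_k),\qquad\tilde\sigma^2=\sum_{k\ne0}\Big(2\|f\|_2^2\|\tilde w_k\|_2^2+4\mu\int|\Psi_k|^2f\Big).$$
Lemma 3.3 shows that $\tilde\sigma>0$.

THEOREM 2.3. *Let $V_1,V_2$ be admissible and let $f\in W_1^{d+3}$ satisfy (2). Put*
$$\Theta_n=n\bar h^{d/2}\big(I_n(\hat h)-c_n^*\big),\qquad\Theta_n^{\min}=n\bar h^{d/2}\big(\inf_{\mathcal H_n}I_n-c_n^*\big).$$

(a) *If $d\ge5$, then $\Theta_n$ and $\Theta_n^{\min}$ converge in distribution to the normal variable $G_\lambda(0)$.*

(b) *If $d=4$, let $a=4(m+2)C_0$. The function $at^2+\tilde G(t)$ has a.s. a unique minimizer $\tau$, and in distribution*
$$\Theta_n\to a\tau^2+G_\lambda(\tau),\qquad\Theta_n^{\min}\to\min_t\,(at^2+G_\lambda(t)).$$
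*The second limit has negative mean. The first has positive mean if $V_1=V_2$.*

(c) *If $d\le3$, let $\ell_n=\sqrt{(2-d/2)\log(1/\bar h)}$. Then, in probability,*
$$\frac{\Theta_n}{\ell_n}\to\frac\kappa{\tilde\sigma},\qquad\frac{\Theta_n^{\min}}{\ell_n}\to-\sigma_*,\qquad\frac{\log|\hat h/h^*-1|}{\log\bar h}\to\frac d4.$$
*We have $\kappa>0$ if $V_1=V_2$. The same holds for the frequency polygon ($d=1$, $V_1=\{1,1\}$, $V_2=\{1\}$) and for the linear estimator of [6] ($d=2$, $V_1=\{e_1,e_2,e_1+e_2\}$, $V_2=\{e_1,e_2\}$).*

REMARKS. 1. For $\lambda<\infty$, condition (ii) of Theorem 2.2 reads $r_n=o(h)$. So $\hat h/h\to1$ in probability is not enough, however smooth the splines are. On the other hand, the theorem covers rules $\hat h=\hat s\,n^{-1/(d+2m)}$ in which $\hat s$ is a $\sqrt n$-consistent estimate of a positive constant.

2. Let $d=1$ and $m=2$. By Theorem 2.3(c), the relative error of $\hat h$ is $n^{-1/20+o_P(1)}$. If $\kappa>0$, the loss $I_n(\hat h)-\inf_{\mathcal H_n}I_n$ has exact order $n^{-9/10}\sqrt{\log n}$. For kernel estimators these orders are $n^{-1/10}$ and $n^{-1}$ [10].

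3. For general $V_1\ne V_2$ we do not determine the sign of $\kappa$, nor that of the mean of the first limit in (b).

## 3. Box-spline operators

Write $Q_bf(x)=\int Q_b(y,x)f(y)\,dy$ and $Q_b^*f(y)=\int Q_b(y,x)f(x)\,dx$. By (1), both operators are contractions in $L^2$. Put
$$g_b=Q_b^*(Q_bf-f),\qquad B_3=\sum_\alpha B(\alpha\mid U_1)B_2(\cdot-\alpha).$$
Since $(B_1,B_1(\cdot-\alpha))=B(\alpha\mid U_1)$, we have
$$\int Q_b(y,x)Q_b(y',x)\,dx=b^{-d}R(y/b,y'/b),\qquad R(y,y')=\sum_\alpha B_2(y-\alpha)B_3(y'-\alpha).\tag{5}$$

Let $f_{x,j}$ be $f$ minus its Taylor polynomial of degree $j-1$ at $x$. The function $B_3-B_1$ has integral zero and is symmetric about $z_{V_1}$, so it annihilates affine functions. By (1), $Q_b$ reproduces polynomials of degree less than $m$. Hence
$$g_b(x)=\sum_\alpha B_2(x/b-\alpha)\int f_{x,2}(by)(B_3-B_1)(y-\alpha)\,dy,\tag{6}$$
$$Q_bf(x)-f(x)=\sum_\alpha B_1(x/b-\alpha)\int f_{x,m}(by)B_2(y-\alpha)\,dy.\tag{7}$$

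The function $\varphi_1(\xi+k)$ vanishes at $\xi=0$ to the exact order $\#\{v\in V_1:v\cdot k\ne0\}$. The minimum of this number over $k\ne0$ is $\varrho_{V_1}+1$. The map $\xi\mapsto(\hat B_1(\xi+k))_k\in\ell^2$ is smooth, since it lists the Fourier coefficients of the periodization of $B_1(x)e(-\xi\cdot x)$. Therefore
$$A_1(\xi)-\varphi_1(\xi)^2=O(|\xi|^{2m}),\quad\text{and this is not }o(|\xi|^2)\text{ if }m=1.\tag{8}$$
If $m=2$, comparing second derivatives at $0$ gives $\sum_\alpha B(\alpha\mid U_1)\alpha\alpha^T=\frac16\sum_{v\in V_1}vv^T$. In that case
$$Kf=\frac1{24}\sum_{v\in V_1}D_v^2f+\frac1{24}\sum_{v\in V_2}D_v^2f.\tag{9}$$

LEMMA 3.1. *Let $f\in W_\infty^2$. As $b\to0$, uniformly in $x$,*
$$b^{-2}g_b(x)=Kf(x)+o(1),\qquad b^{-m}(Q_bf-f-g_b)(x)=\Psi(x/b,x)+o(1).$$
*If the second derivatives of $f$ are Hölder with exponent $\epsilon$, the first error is $O(b^\epsilon)$.*

*Proof.* Insert Taylor's formula in (6). The matrix of second moments of $B_3-B_1$ about any point is
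$$\sum_\alpha B(\alpha\mid U_1)\alpha\alpha^T+\frac1{12}\sum_{v\in V_2}vv^T-\frac1{12}\sum_{v\in V_1}vv^T.$$
This gives the first formula, with an error bounded by a multiple of the modulus of continuity of the second derivatives at $b$.

In the same way (7) gives
$$b^{-m}(Q_bf-f)(x)=\Psi(x/b,x)+\sum_{|\beta|=m}\frac{D^\beta f(x)}{\beta!}\iint B_2(y')B_1(y)(y'-y)^\beta\,dy'\,dy+o(1).$$
The sum is $0$ if $m=1$, and is $Kf(x)$ by (9) if $m=2$. In both cases it equals $b^{-m}g_b(x)+o(1)$. ∎

The next lemma uses the Fourier error kernel of Blu and Unser [2],
$$\mathcal E=(1-\varphi_1\varphi_2)^2+\varphi_2^2(A_1-\varphi_1^2).$$

LEMMA 3.2. *Let $f\in W_1^{d+3}$ and $\mathcal A(b)=\int\mathcal E(b\xi)|\hat f(\xi)|^2d\xi$. Then $f\in W_\infty^2$ and, as $b\to0$,*
$$c_n(b)=\frac{C_0}{nb^d}+\mathcal A(b)+O\big(n^{-1}+b^{m+3+d/2}\big).$$
*There is $C_1>0$ such that $\mathcal A^{(j)}(b)=(C_1b^{2m})^{(j)}+o(b^{2m-j})$ for $j=0,1,2$.*

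*Proof.* We have $|\hat f(\xi)|\le C(1+|\xi|)^{-d-3}$, so $f\in W_\infty^2$. By (5),
$$c_n(b)=\frac{ER(X/b,X/b)}{nb^d}-\frac{\|Q_bf\|_2^2}n+\|Q_bf-f\|_2^2.$$
The density of $X/b$ modulo $\mathbb Z^d$ is $\sum_k\hat f(k/b)e(k\cdot y)=1+O(b^{d+3})$. The periodic function $R(y,y)$ has mean $C_0$. So the first two terms equal $C_0/(nb^d)+O(1/n)$.

Define $f_0$ by $\hat f_0=\hat f\,1\{|\xi|<1/(2b)\}$. Then $\|f-f_0\|_2=O(b^{3+d/2})$. For $b\xi\in[-\frac12,\frac12]^d$,
$$\widehat{Q_bf_0}(\xi+k/b)=\hat B_1(b\xi+k)\overline{\hat B_2(b\xi)}\,\hat f_0(\xi).$$
Thus
$$\|Q_bf_0-f_0\|_2^2=\int\mathcal E(b\xi)|\hat f_0(\xi)|^2d\xi=\mathcal A(b)+O(b^{d+6}).$$

The function $\mathcal E$ is smooth, and it and all its derivatives are bounded. Also $1-\varphi_1\varphi_2\asymp|\xi|^2$ near $0$. By (8), the Taylor series of $\mathcal E$ therefore starts with a nonzero nonnegative form $\mathcal E_{2m}$ of degree $2m$. It follows that $|\partial_b^j\mathcal E(b\xi)|\le Cb^{2m-j}|\xi|^{2m}$ for $j\le2$. Dominated convergence gives the assertion on $\mathcal A$, with $C_1=\int\mathcal E_{2m}|\hat f|^2$.

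Finally, the norms $\|Q_bf-f\|_2$ and $\|Q_bf_0-f_0\|_2=O(b^m)$ differ by $O(b^{3+d/2})$. Hence their squares differ by $O(b^{m+3+d/2})$. ∎

Put $\tilde R(y,y')=R(y,y')-Q_1(y,y')-Q_1(y',y)$. Let $R_k(u)$ and $\tilde R_k(u)$ be the Fourier coefficients of the periodic functions $y\mapsto R(y,y+u)$ and $y\mapsto\tilde R(y,y+u)$.

LEMMA 3.3. *The Fourier transforms of $R_k$ and $\tilde R_k$ are $e(-k\cdot z_{V_1})w_k$ and $e(-k\cdot z_{V_1})\tilde w_k$. Some $\tilde w_k$ with $k\ne0$ is nonzero. If $V_1=V_2$, then $|w_k+\tilde w_k|\le|\tilde w_k|$. In the cases listed in Theorem 2.3(c), $\kappa>0$.*

*Proof.* The $k$th Fourier coefficient of $\sum_\alpha B_i(y-\alpha)B_j(y+u-\alpha)$ is $\int B_i(y)B_j(y+u)e(-k\cdot y)\,dy$. Its transform in $u$ is $\hat B_j(\xi)\overline{\hat B_i(\xi-k)}$. The transforms of $B_1,B_2,B_3$ are $e(-\xi\cdot z_{V_1})$ times $\varphi_1,\varphi_2,A_1\varphi_2$, respectively. This proves the first claim.

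Suppose that $\tilde w_k=0$ for all $k\ne0$. Then $\theta=\varphi_1/\varphi_2$ satisfies $\theta(\xi)+\theta(\xi-k)=A_1(\xi)$ a.e. Apply this to the three pairs taken from $\xi,\xi-k,\xi-2k$. We get $2\theta=A_1$, which is false near $0$.

If $V_1=V_2$, then $\tilde w_k=(A_1-2)\varphi_2\,\varphi_2(\cdot-k)$. Since $0\le A_1\le1$, we obtain $|w_k+\tilde w_k|\le|\tilde w_k|$ and $w_k\tilde w_k\le-w_k^2$. Thus $\kappa\ge\sigma_*^2>0$.

In the two remaining cases $A_2=1$, and so
$$\sum_{k\ne0}(w_k,\tilde w_k)=\int A_1^2\varphi_2^2-\int A_1^2\varphi_2^4-2\int A_1\varphi_1\varphi_2+2\int A_1\varphi_1\varphi_2^3.\tag{10}$$
Each integral pairs the Fourier coefficients of $A_1$ or $A_1^2$ with the values of a centred box spline at the integers.

For the frequency polygon, $A_1=(2+\cos2\pi\xi)/3$. The four integrals are $\frac12,\frac{11}{27},\frac{13}{24},\frac{67}{144}$, and (10) equals $-\frac{13}{216}$.

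For the linear estimator, the coefficients of $A_1$ are $\frac12$ at $0$ and $\frac1{12}$ at $\pm e_1,\pm e_2,\pm(e_1+e_2)$. The first three integrals are $\frac7{24},\frac{29}{162},\frac{47}{144}$. The box spline in the fourth is an average of translates of a tensor product of cubic B-splines, so it is at most $\frac49$. Its values at the integers sum to $1$. Hence the fourth integral is at most $\frac1{12}+\frac5{12}\cdot\frac49=\frac{29}{108}$, and (10) is at most $-\frac1{324}$. ∎

We now examine the dependence on the bandwidth. From here on $f\in W_\infty^2$ satisfies (2), $h\to0$ and $nh^d\to\infty$. We take $n$ so large that $h\le1\le nh^d$. Fix $M>1$ and let
$$\mathcal T=\{t:1/M\le1+th\le M\}.$$
Constants may depend on $f,V_1,V_2,M$, but not on $n$, $t$ or $\delta$.

Let $\mathcal N$ be the union of the integer translates of the hyperplanes that separate the polynomial pieces of $B_1$ and $B_2$. This family is periodic and locally finite. For $t\in\mathcal T$ and $0<\delta\le1$, put $\rho=\delta^{-1/(d+2)}$ and
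$$\mathcal B(t,\delta)=\{x:|x|>\rho\ \text{ or }\ \operatorname{dist}(x/h_t,\mathcal N)\le\delta\rho\}.$$
The part of this set in the ball $|x|\le\rho$ has measure at most $C\delta\rho^{d+1}=C/\rho$. Let $\gamma=\epsilon_0/(d+2)$. Since $f$ is bounded, (2) gives
$$P(X\in\mathcal B(t,\delta))\le C\delta^\gamma,\qquad\delta\rho\le\delta^\gamma.\tag{11}$$

Write $\chi(x,x')=1\{|x-x'|\le Ch\}$. Families of functions $\phi_t(x)$ and of symmetric kernels $S_t(x,x')$, indexed by $t\in\mathcal T$, may depend on $n$. We call them *regular* if, whenever $|s-t|\le\delta\le1$ and $\mathcal B=\mathcal B(t,\delta)$,
$$|\phi_t|\le C,\qquad|\phi_s-\phi_t|(x)\le C(\delta^\gamma+1_{\mathcal B}(x)),$$
$$|S_t|\le C\chi,\qquad|S_s-S_t|(x,x')\le C\chi(x,x')(\delta^\gamma+1_{\mathcal B}(x)+1_{\mathcal B}(x')).$$
Regularity is preserved by linear combinations with bounded coefficients and by multiplication by powers of $h/h_t=1+th$. If $S_t$ is regular, so are $S_t(x,x)$ and $\bar S_t(x):=ES_t(x,X)$.

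LEMMA 3.4. *The kernels $R(x/h_t,x'/h_t)$ and $\tilde R(x/h_t,x'/h_t)$ are regular. So are the functions $h^{-2}g_{h_t}$ and $h^{-m}(Q_{h_t}f-f)$.*

*Proof.* The bounds on size follow from (5)–(7). It remains to consider increments at points $x\notin\mathcal B$. There $|x/h_s-x/h_t|=|s-t||x|\le\delta\rho$, and the segment between these two points misses $\mathcal N$. Thus each $B_j(x/h_t-\alpha)$ changes by at most $C\delta\rho$, and boundedly many $\alpha$ are involved. This settles the kernels.

In the integrals (6) and (7), for these $\alpha$, we have $|h_sy-x|\le Ch$ and $|y|\le C\rho/h$. Since $dh_s/ds=-h_s^2$,
$$|f_{x,j}(h_sy)|\le Ch^j,\qquad\Big|\frac d{ds}f_{x,j}(h_sy)\Big|\le Ch^2|y|h^{j-1}\le C\rho h^j.$$
So both families of functions change by at most $C\delta\rho\le C\delta^\gamma$. ∎

## 4. Proofs

For a symmetric kernel $S$ and a function $\phi$ put
$$\pi S(x,x')=S(x,x')-\bar S(x)-\bar S(x')+E\bar S(X),$$
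$$\mathcal U(S)=\frac1{nh^{d/2}}\sum_{i\ne j}\pi S(X_i,X_j),\qquad\nu(\phi)=\frac1{\sqrt n}\sum_i(\phi(X_i)-E\phi(X)).$$
A *regular process* is $Y(t)=\mathcal U(S_t)+\nu(\phi_t)$ with regular $S_t$ and $\phi_t$. Our processes are jointly Borel, so their suprema are measurable on the completed probability space. For a random variable, $\|\cdot\|_p$ is the norm in $L^p(P)$.

We use the following known results.

- **Fejér's lemma** [6, Lemma 4.2]. If $g$ is bounded and $\mathbb Z^d$-periodic and $\phi\in L^1$, then $\int g(x/b)\phi(x)\,dx\to\int_{[0,1]^d}g\int\phi$ as $b\to0$.
- **Moment inequalities.** For $p\ge2$, Rosenthal's inequality gives $\|\nu(\phi)\|_p\le C_p(\|\phi(X)\|_2+n^{-1/2}\sup|\phi|)$. For a bounded symmetric $H$ with $\bar H=0$, the inequality of Giné, Latała and Zinn [7, Section 3] gives
$$\Big\|\sum_{i\ne j}H(X_i,X_j)\Big\|_p\le C_p\Big(n\|H(X_1,X_2)\|_2+\sqrt n\sup_x\|H(x,X)\|_2+\sup|H|\Big).$$
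- **Gaussian maxima** (see [1, Chapter 2]). The maximum of $N$ centred jointly Gaussian variables with variances at most $\sigma^2$ has variance at most $C\sigma^2$ and mean at most $\sigma\sqrt{2\log N}$. The last bound is asymptotically attained by independent $N(0,\sigma^2)$ variables. If two Gaussian vectors have equal means and all increments of the first have variance at most that of the second, then the expected maximum of the first is at most that of the second (Sudakov–Fernique).

If $|S|\le C\chi$, then $|\pi S|\le C(\chi+h^d)$. Also $nh^{d/2}\ge\sqrt n$. So the moment inequalities and (11) give, for a regular process,
$$\|Y(t)\|_p\le C_p,\qquad\|Y(s)-Y(t)\|_p\le C_p(|s-t|^{\gamma/2}+n^{-1/2})\quad(|s-t|\le1).\tag{12}$$
The counts $N_i=\sum_{j\ne i}\chi(X_i,X_j)$ are binomial given $X_i$, with mean at most $Cnh^d$. Hence
$$\|N_i\|_p\le C_pnh^d,\qquad\max_iN_i=O_P(nh^d+\log n).\tag{13}$$

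LEMMA 4.1. *Let $Y$ be a regular process. There are random variables $\zeta_n\to0$ in probability with the following property. If $\mathcal J\subset\mathcal T$ is an interval of length at most $T$, where $T\ge1$, and if $h\le\delta\le1$, then*
$$\sup_{s,t\in\mathcal J,\ |s-t|\le\delta}|Y(s)-Y(t)|\le\zeta_n+\Omega,\qquad\|\Omega\|_p\le C_pT^{1/p}\delta^{\gamma/4}\quad(p\ge12/\gamma).\tag{14}$$
*Consequently, for every $\epsilon>0$,*
$$\sup_{s,t\in\mathcal T,\ |s-t|\le h}|Y(s)-Y(t)|=o_P(1),\qquad\sup_{t\in\mathcal T}\frac{|Y(t)|}{(1+|t|)^\epsilon}=O_P(1).\tag{15}$$

*Proof.* Let $\delta_n=n^{-3/\gamma}$, and let $\zeta_n$ be twice the supremum of $|Y(s)-Y(t)|$ over $s,t\in\mathcal T$ with $|s-t|\le\delta_n$.

Take a grid of mesh $\delta_n$ in $\mathcal T$. It has at most $Cn^{1+3/\gamma}$ points. For each grid point $t$, the set $\mathcal B=\mathcal B(t,2\delta_n)$ has probability at most $Cn^{-3}$. The probability that one of these sets contains at least $j$ observations is at most $Cn^{1+3/\gamma}(Cn^{-2})^j$. This tends to $0$ for a large fixed $j$.

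For $|s-t|\le2\delta_n$, regularity gives
$$|\pi(S_s-S_t)(x,x')|\le Cn^{-3}+C(\chi(x,x')+h^d)(1_{\mathcal B}(x)+1_{\mathcal B}(x')).$$
Therefore, with probability tending to $1$,
$$\zeta_n\le C\,\frac{\max_iN_i+nh^d}{nh^{d/2}}+\frac C{\sqrt n}.$$
By (13), $\zeta_n=O_P(h^{d/2}+n^{-1/2}\log n)$.

Now chain along dyadic grids in $\mathcal J$ of mesh $2^{-l}$, from $2^{-l}\asymp\delta$ down to the first mesh not exceeding $\delta_n$. This gives the first inequality in (14), where $\Omega$ is a constant times the sum over $l$ of the largest increment between neighbouring points of level $l$. By (12),
$$\|\Omega\|_p\le C_p\sum_l(T2^l)^{1/p}(2^{-l\gamma/2}+n^{-1/2})\le C_pT^{1/p}(\delta^{\gamma/4}+n^{-1/4}).$$
Since $\delta\ge h\ge1/n$, this proves (14).

For the first part of (15), take $T=C/h$, $\delta=h$ and $p$ large. For the second, note that the supremum of $|Y|$ on $[j,j+1]\cap\mathcal T$ is at most $\zeta_n+\Omega_j$ with $\|\Omega_j\|_p\le C_p$. Then use $\sum_j(1+|j|)^{-\epsilon p}<\infty$ for large $p$. ∎

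The next lemma uses the Slepian–Stein interpolation of [14] and [5]. General Gaussian approximations for vectors of $U$-statistics are given in [11]; the case we need has a short proof.

LEMMA 4.2. *Let $Y$ be a regular process restricted to a set $\Lambda\subset\mathcal T$ of $N\le Ch^{-2}$ points. Let $\mathcal G$ be a centred Gaussian vector with the same covariance. Suppose that $\Phi\in C^3(\mathbb R^\Lambda)$ and that, at every point, the absolute values of all its partial derivatives of orders $1,2,3$ have sum at most $M_\Phi$. Then*
$$|E\Phi(Y)-E\Phi(\mathcal G)|\le CM_\Phi h^{1/8}.$$
*Only the bounds $|\phi_t|\le C$ and $|S_t|\le C\chi$ are needed.*

*Proof.* Write $Y(t)=\sum_iL_t(X_i)+\sum_{i\ne j}H_t(X_i,X_j)$, where $L_t$ is centred, $\bar H_t=0$, and
$$|L_t|\le Cn^{-1/2},\qquad|H_t|\le C(\chi+h^d)/(nh^{d/2}).$$
Put
$$D_i(t)=L_t(X_i)+\sum_{j\ne i}H_t(X_i,X_j),\qquad\Delta_i(t)=L_t(X_i)+2\sum_{j\ne i}H_t(X_i,X_j).$$
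Then $Y=\sum_iD_i$, the vector $Y-\Delta_i$ does not depend on $X_i$, and $D_i$ has mean zero given $(X_j)_{j\ne i}$. Rosenthal's inequality, applied given $X_i$, yields
$$\|D_i(t)\|_p+\|\Delta_i(t)\|_p\le C_pn^{-1/2}.\tag{16}$$

The variable $\Sigma(s,t)=\sum_iD_i(s)\Delta_i(t)$ has mean $EY(s)Y(t)$. We claim that
$$\|\Sigma(s,t)-E\Sigma(s,t)\|_p\le C_ph^{d/4}.\tag{17}$$
Let
$$\Sigma^{(j)}=\sum_{i\ne j}\big(D_i(s)-H_s(X_i,X_j)\big)\big(\Delta_i(t)-2H_t(X_i,X_j)\big),$$
which does not depend on $X_j$. Then
$$\Sigma-\Sigma^{(j)}=D_j(s)\Delta_j(t)-2\sum_{i\ne j}(H_sH_t)(X_i,X_j)+\sum_{i\ne j}\big[H_s(X_i,X_j)\Delta_i(t)+2D_i(s)H_t(X_i,X_j)\big].$$
By (13) and (16), the first two terms have $L^p$ norm at most $C_p/n$. By Hölder's inequality, the last sum is at most
$$C\,\frac{(N_j+nh^d)^{3/4}}{nh^{d/2}}\Big(\sum_i\big(D_i(s)^4+\Delta_i(t)^4\big)\Big)^{1/4}$$
in absolute value, and this has $L^p$ norm at most $C_pn^{-1/2}h^{d/4}$. The $j$th martingale difference of $\Sigma$ has norm at most $2\|\Sigma-\Sigma^{(j)}\|_p$. Burkholder's inequality now gives (17).

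Take $\mathcal G$ independent of the sample and put $Y_\theta=\sqrt\theta\,Y+\sqrt{1-\theta}\,\mathcal G$. Gaussian integration by parts gives
$$2\frac d{d\theta}E\Phi(Y_\theta)=\theta^{-1/2}\sum_{i,s}E\,D_i(s)\partial_s\Phi(Y_\theta)-\sum_{s,t}E\Sigma(s,t)\,E\partial_{st}\Phi(Y_\theta).$$
In the first sum subtract $E\,D_i(s)\partial_s\Phi(Y_\theta-\sqrt\theta\Delta_i)=0$ and expand about $Y_\theta$. The absolute value of the right side is then at most
$$M_\Phi\Big(E\max_{s,t}|\Sigma(s,t)-E\Sigma(s,t)|+\sum_iE\max_s|D_i(s)|\max_t\Delta_i(t)^2\Big).$$
By (16) and (17), this is at most $C_pM_\Phi N^{3/p}(h^{d/4}+n^{-1/2})$. Take $p=48$, use $n^{-1/2}\le h^{d/2}$, and integrate over $\theta$. ∎

We say that $Y$ has *asymptotic covariance* $\Gamma$ if
$$\sup_{|s|,|t|\le T_n}|EY(s)Y(t)-\Gamma(t-s)|\to0\quad\text{whenever }T_n=o(1/h),$$
and the limit $\Gamma(\infty)=\lim_{|t|\to\infty}\Gamma(t)$ exists.

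LEMMA 4.3. *Let $Y$ be a regular process with asymptotic covariance $\Gamma$.*

(a) *On compact intervals, $Y$ converges weakly to a continuous centred Gaussian process with covariance $\Gamma(t-s)$.*

(b) *If $T=T_n\to\infty$ and $T=o(1/h)$, then in probability*
$$\sup_{|t|\le T}\frac{Y(t)}{\sqrt{2\log T}}\to\omega:=(\Gamma(0)-\Gamma(\infty))^{1/2}.$$

*Proof.* Lemma 4.2 with trigonometric $\Phi$ gives convergence of the finite-dimensional distributions. Inequality (14) gives asymptotic equicontinuity. This proves (a).

For (b), fix $\epsilon\in(0,1)$. Let $\Lambda$ consist of the integers and the multiples of $T^{-\epsilon}$ in $[-T,T]$, so that $N\le CT^{1+\epsilon}$. By (14) with large $p$, the supremum of $Y$ on $[-T,T]$ differs from $\max_\Lambda Y$ by $o_P(1)$.

Put $\beta=\log N$. The function $\beta^{-1}\log\sum_te^{\beta y_t}$ lies between $\max y$ and $\max y+1$. Its gradient is a probability vector, and composing it with a translate of a fixed smooth step function gives $M_\Phi\le C\beta^2$ (compare [5]). Since $\beta^2h^{1/8}\to0$, Lemma 4.2 yields, uniformly in $x$,
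$$P(\max_\Lambda Y>x+2)\le P(\max_\Lambda\mathcal G>x)+o(1),$$
and the same with $Y$ and $\mathcal G$ interchanged. The variance of $\max_\Lambda\mathcal G$ is bounded, so it remains to estimate its mean.

Let $L$ be a large fixed integer and put $\bar{\mathcal G}=L^{-1}\sum_{j=1}^L\mathcal G(j)$. Since $\Gamma(t)\to\Gamma(\infty)$, for large $n$ we have $\operatorname{Var}(\mathcal G(t)-\bar{\mathcal G})\le(\omega+\epsilon)^2$ for all $t\in\Lambda$. Hence
$$E\max_\Lambda\mathcal G=E\max_\Lambda(\mathcal G-\bar{\mathcal G})\le(\omega+\epsilon)\sqrt{2\log N}.$$
The increments of $\mathcal G$ between distinct multiples of $L$ have variance at least $2(\omega-\epsilon)_+^2$. Comparison with independent variables gives
$$E\max_\Lambda\mathcal G\ge\big((\omega-\epsilon)_++o(1)\big)\sqrt{2\log T}.$$
Now let $\epsilon\to0$. ∎

We apply these lemmas to three processes. Put
$$S_t(x,x')=(h/h_t)^dR(x/h_t,x'/h_t),\qquad\tilde S_t(x,x')=S_t(x,x')-\frac{nh^d}{n-1}\big(Q_{h_t}(x,x')+Q_{h_t}(x',x)\big),$$
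and $\phi_t^0(x)=(nh^d)^{-1/2}(S_t(x,x)-2\bar S_t(x))$. Define
$$\begin{aligned}Y^0(t)&=\mathcal U(S_t)+\nu(\phi_t^0),\\ Y(t)&=Y^0(t)+2\sqrt{nh^d}\,\nu(g_{h_t}),\\ \tilde Y(t)&=\mathcal U(\tilde S_t)+\nu(\phi_t^0)-2\sqrt{nh^d}\,\nu(Q_{h_t}f-f-g_{h_t}).\end{aligned}$$
By (5), $\int f_{h_t,n}^2=n^{-2}h^{-d}\sum_{i,j}S_t(X_i,X_j)$ and $\bar S_t=h^dQ_{h_t}^*Q_{h_t}f$. Also $\int f_{b,n}f=n^{-1}\sum_iQ_b^*f(X_i)$ and $E\,CV(b)=c_n(b)-\|f\|_2^2$. The Hoeffding decomposition therefore gives the identities
$$nh^{d/2}J_n(h_t)=Y(t),\tag{18}$$
$$nh^{d/2}\big(CV(h_t)-c_n(h_t)+\|f\|_2^2\big)=\tilde Y(t)-2\sqrt{nh^d}\,\nu(f).\tag{19}$$
The last term of (19) does not depend on $t$.

LEMMA 4.4. *The process $Y^0$ is regular, and its asymptotic covariance is that of $G$. If $nh^{d+4}\to\lambda<\infty$, the same holds for $Y$ and $G_\lambda$. If $nh^{d+2m}\to\mu$, it holds for every linear combination of $Y,\tilde Y$ and the corresponding combination of $G_\lambda,\tilde G$. The covariances converge without (2).*

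*Proof.* Regularity follows from Lemma 3.4. The terms $\mathcal U$ and $\nu$ are uncorrelated. For kernels bounded by $C\chi$,
$$E\,\mathcal U(S)\mathcal U(S')=2h^{-d}E(SS')(X_1,X_2)+o(1).$$
Let $|s|,|t|\le T_n=o(1/h)$, so that $h_t/h\to1$ uniformly. We claim that for $P,P'\in\{R,\tilde R\}$, uniformly in $s,t$,
$$h^{-d}E\,P\Big(\frac{X_1}{h_t},\frac{X_2}{h_t}\Big)\overline{P'\Big(\frac{X_1}{h_s},\frac{X_2}{h_s}\Big)}=\sum_k(P_k,P_k')\int e((t-s)k\cdot x)f^2(x)\,dx+o(1).\tag{20}$$

First take instead $P(y,y+u)=e(k\cdot y)\eta(u)$ and $P'(y,y+u)=e(l\cdot y)\eta'(u)$, with $\eta,\eta'$ continuous and compactly supported. The substitution $x'=x+hu$ shows that the left side of (20) is
$$(\eta,\eta')\int e\big((k/h_t-l/h_s)\cdot x\big)f^2(x)\,dx+o(1).$$
If $k=l$, the frequency is $(t-s)k$. If $k\ne l$, it is $(k-l)/h+o(1/h)$, and the integral tends to $0$ by the Riemann–Lebesgue lemma.

Finite sums of such functions are dense in $L^2([0,1]^d\times\mathbb R^d)$. For the remainder $P^\circ$ of an approximation, Fejér's lemma gives
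$$h^{-d}E|P^\circ(X_1/h_t,X_2/h_t)|^2\le\|f\|_\infty\int_{[0,1]^d}\int|P^\circ(y,y+u)|^2\,du\,dy+o(1).$$
The Cauchy–Schwarz inequality now proves (20). By Lemma 3.3 and Plancherel's formula, (20) yields the terms containing $F_k$ in (3) and (4).

By Lemma 3.1, the functions under $\nu$ in $Y^0$, $Y$ and $\tilde Y$ are, up to uniform errors $o(1)$,
$$0,\qquad2\sqrt\lambda\,Kf(x),\qquad-2\sqrt\mu\,\Psi(x/h_t,x).$$
Each $\psi_\beta$ has mean zero. By Fejér's lemma, the mean of $\Psi(X/h_t,X)$ and its covariance with $Kf(X)$ tend to $0$. Approximating the $\psi_\beta$ by trigonometric polynomials, as above, we get
$$E\Psi(X/h_t,X)\Psi(X/h_s,X)=\sum_{k\ne0}\int|\Psi_k(x)|^2e((t-s)k\cdot x)f(x)\,dx+o(1).$$
This gives the remaining term of (4).

Finally, the sums over $k\ne0$ in (3) and (4) tend to $0$ as $|t-s|\to\infty$, by the Riemann–Lebesgue lemma and dominated convergence. ∎

In particular, the constant $\omega$ of Lemma 4.3 equals $\sigma_*$ for $\pm Y^0$ and $\pm Y$. For $\pm(\theta Y-\tilde Y)$, with $\theta\in\mathbb R$, it equals
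$$\omega(\theta)=(\tilde\sigma^2+2\theta\kappa+\theta^2\sigma_*^2)^{1/2}.\tag{21}$$
Also $F_k(t)<F_k(0)$ for $k\ne0$ and $t\ne0$. So the increments of $G$ and, by Lemma 3.3, those of $\tilde G$ between distinct points have positive variance.

*Proof of Theorem 2.1.* If $\lambda<\infty$, part (a) follows from (18) and Lemmas 4.3 and 4.4. If $\lambda=\infty$, put $\lambda_n=nh^{d+4}$. Then
$$d(n)J_n(h_t)=\lambda_n^{-1/2}Y^0(t)+2\nu(h^{-2}g_{h_t}).\tag{22}$$
This process is regular. By Lemma 3.1 its asymptotic covariance is the constant $4\sigma_1^2$, so Lemma 4.3(a) applies again. Convergence of the finite-dimensional distributions uses only Lemma 4.2 and the covariances, and hence does not need (2).

For $r_n\le1/2$ and $T_n=r_n/h$ we have
$$\{|t|\le T_n/2\}\subset\{t:|h_t/h-1|\le r_n\}\subset\{|t|\le2T_n\}.\tag{23}$$
Part (b) now follows from Lemma 4.3(b) applied to $\pm Y$. ∎

*Proof of Theorem 2.2.* Put $T_n=r_n/h$.

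Let $\lambda<\infty$. Then (ii) says that $T_n\to0$, and (i) follows from (23) and the asymptotic equicontinuity of $Y$.

If (ii) fails, then $T_n\ge t_0>0$ along a subsequence. There let $\hat h$ be whichever of $h$ and $h_{t_0}$ gives the larger value of $J_n$. Then $|\hat h/h-1|\le r_n$, and the limit is $\max(G_\lambda(0),G_\lambda(t_0))$. This variable has positive mean, so (i) fails.

Let $\lambda=\infty$. The family $h_t^{-2}g_{h_t}-Kf$ is regular, and is uniformly $O(h^\epsilon)$ for some $\epsilon>0$ by Lemma 3.1. By Rosenthal's inequality, the maximum of $|\nu(h_t^{-2}g_{h_t}-Kf)|$ over $t\in h\mathbb Z\cap\mathcal T$ has $L^p$ norm at most $C_ph^{\epsilon-2/p}$. Take $p$ large and use (15). Then (22) becomes
$$d(n)J_n(h_t)=2\nu(Kf)+\lambda_n^{-1/2}Y^0(t)+o_P(1),\quad\text{uniformly for }|t|\le2T_n.$$
Lemma 4.3, applied along subsequences, gives $\sup_{|t|\le2T_n}|Y^0(t)|=O_P(\sqrt{\log(2+T_n)})$. Thus (ii) implies (i).

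If (ii) fails, then $\log T_n\ge c\lambda_n$ along a subsequence, for some $c>0$. There let $\hat t$ maximize $Y^0$ on $h\mathbb Z\cap[-T_n/2,T_n/2]$. By (15) and Lemma 4.3(b), with probability tending to $1$,
$$d(n)J_n(h_{\hat t})\ge2\nu(Kf)+\sigma_*\sqrt c.$$
Since $2\nu(Kf)\to2\sigma_1Z$ in distribution, (i) fails. ∎

*Proof of Theorem 2.3.* Let $M_n(b)=C_0/(nb^d)+\mathcal A(b)$. By Lemma 3.2,
$$n\bar h^dM_n(y\bar h)\to C_0\Big(y^{-d}+\frac d{2m}y^{2m}\Big)\quad\text{in }C^2[b_1,b_2].$$
The limit has positive second derivative. Its minimum is at $y=1$, where the second derivative is $d(d+2m)C_0$. So for large $n$ the function $M_n$ has a unique minimizer $h\sim\bar h$ in $\mathcal H_n$.

We take this $h$ as the deterministic bandwidth. Then $nh^{d+2m}\to\mu$, and we may replace $\bar h$ by $h$ in the normalizations. For a suitable $M$, the interval $\mathcal T'=\{t:h_t\in\mathcal H_n\}$ lies in $\mathcal T$. It contains $[-c/h,c/h]$ for some $c>0$. Put
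$$\Pi(t)=nh^{d/2}(M_n(h_t)-M_n(h)),\qquad T=h^{d/4-1}.$$
Since $h_t/h-1=-th/(1+th)$, Taylor's formula gives
$$\Pi(t)\asymp(t/T)^2\ \text{ on }\mathcal T',\qquad\Pi(t)\sim\tfrac12d(d+2m)C_0(t/T)^2\ \text{ uniformly for bounded }t.\tag{24}$$
By Lemma 3.2, uniformly on $\mathcal T'$,
$$nh^{d/2}(c_n(h_t)-c_n^*)=\Pi(t)+O(h^{1/2}).\tag{25}$$

Write $\hat h=h_{\hat t}$. From (18), (19) and (25) we obtain
$$\Theta_n=\Pi(\hat t)+Y(\hat t)+o(1),\qquad\Theta_n^{\min}=\inf_{\mathcal T'}(\Pi+Y)+o(1),\tag{26}$$
$$\Pi(\hat t)+\tilde Y(\hat t)\le\inf_{\mathcal T'}(\Pi+\tilde Y)+o(1).\tag{27}$$
Compare with $t=0$ in (27) and use (15) and (24). For every $\epsilon>0$,
$$c(\hat t/T)^2\le\Pi(\hat t)\le\tilde Y(0)-\tilde Y(\hat t)+o(1)\le O_P(1)(1+|\hat t|)^\epsilon.\tag{28}$$
We treat $\Theta_n$ in detail. The limits of $\Theta_n^{\min}$ follow from the same arguments with $Y$ in place of $\tilde Y$.

(a) Here $T\to0$, so (28) gives $\hat t\to0$ in probability. By asymptotic equicontinuity, $Y(\hat t)-Y(0)$ and $\tilde Y(\hat t)-\tilde Y(0)$ tend to $0$ in probability. Then (28) gives $\Pi(\hat t)\to0$. Thus $\Theta_n=Y(0)+o_P(1)$.

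(b) Here $T=1$, $\hat t=O_P(1)$, and $\Pi(t)\to at^2$ locally uniformly. By Lemmas 4.3 and 4.4, $(Y,\tilde Y)\to(G_\lambda,\tilde G)$ weakly on compact intervals.

The limit processes are continuous, stationary and Gaussian. Hence
$$\Xi=\sup_t\frac{|G(t)|+|\tilde G(t)|}{1+|t|}$$
has all moments. So $at^2+\tilde G(t)$ attains its minimum, and every minimizer is bounded by $C(1+\Xi)$. A continuous Gaussian process on $\mathbb R$ whose increments have positive variance has a.s. at most one minimizer [12, Lemma 2.6]. Thus $\tau$ is well defined, and both limits are integrable.

By (15), we may replace $Y$ and $\tilde Y$ by their polygonal interpolants on $h\mathbb Z\cap\mathcal T$, extended by constants. Then $(Y,\tilde Y,\hat t)$ is tight in $C(\mathbb R)^2\times\mathbb R$. By (27), in every subsequential limit the third coordinate minimizes $at^2+\tilde G(t)$, and so equals $\tau$. Now (26) gives the stated limit.

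We have $\min_t(at^2+G_\lambda(t))\le G_\lambda(0)$. The inequality is strict with positive probability, because $G(1)-G(0)$ is nondegenerate. So the second limit has negative mean. For the same reason, applied to $\tilde G$, we have $E\tau^2>0$.

If $V_1=V_2$, then by Lemma 3.3 the increments of $\tilde G+G$ have variance at most that of the increments of $\tilde G$. Apply the Sudakov–Fernique inequality on finite sets and pass to the limit. This gives
$$EG(\tau)\ge E\min_t\big(at^2+\tilde G(t)+G(t)\big)-E\min_t\big(at^2+\tilde G(t)\big)\ge0.$$
Hence $E(a\tau^2+G_\lambda(\tau))>0$.

(c) Here $T\to\infty$ and $\ell_n\sim\sqrt{2\log T}$. By (28), there is a deterministic $T'=T^{1+o(1)}\ge T$ with $P(|\hat t|\le T')\to1$. Note that $T'=o(1/h)$. By (24), (27) and Lemma 4.3(b),
$$\Pi(\hat t)+\tilde Y(\hat t)\le O(1)+\inf_{|t|\le T}\tilde Y(t)=-(\tilde\sigma+o_P(1))\ell_n.$$
The same lemma on $[-T',T']$ gives $\tilde Y(\hat t)\ge-(\tilde\sigma+o_P(1))\ell_n$. Since $\Pi\ge0$, it follows that
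$$\tilde Y(\hat t)/\ell_n\to-\tilde\sigma,\qquad\Pi(\hat t)/\ell_n\to0\quad\text{in probability}.\tag{29}$$

Next apply Lemma 4.3(b) to $\theta Y-\tilde Y$ on $[-T',T']$. By (21) and (29), for every fixed $\theta$,
$$\theta Y(\hat t)/\ell_n\le\omega(\theta)-\omega(0)+o_P(1).$$
Divide by $\theta$ and let $\theta\to0$ from each side. This gives $Y(\hat t)/\ell_n\to\omega'(0)=\kappa/\tilde\sigma$ in probability. Together with (26) and (29), it proves the assertion on $\Theta_n$.

Finally, for $0<\epsilon<1$, Lemma 4.3(b) gives
$$\inf_{|t|\le T^{1-\epsilon}}\tilde Y(t)/\ell_n\to-\tilde\sigma\sqrt{1-\epsilon}.$$
By (29), $|\hat t|>T^{1-\epsilon}$ with probability tending to $1$. So $|\hat t|=T^{1+o_P(1)}$. If $h^*=h_{t^*}$, then (24) and (25) give $|t^*|\le CTh^{1/4}$. Therefore
$$|\hat h/h^*-1|\asymp h|\hat t-t^*|=h^{d/4+o_P(1)}.$$
The sign of $\kappa$ was found in Lemma 3.3. ∎
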